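# WHEN CAN THE EFFICIENCY BOUND BE BEATEN IN A PARTIAL-LINEAR SINGLE-INDEX MODEL?

Claude

*Autonomous unpublished manuscript*

> We compare, to second order, the mean squared error attainable in a partial-linear single-index model with the semiparametric efficiency bound. The link has $s\ge2$ square-integrable derivatives, and the conditional moments of the covariates given the index have smoothness $\alpha>0$. The answer changes sign at $\alpha_s=2s(s-1)/(2s+1)$. For designs of exact smoothness $\alpha<\alpha_s$, a two-stage estimator has normalized risk below the bound, uniformly over a fixed Sobolev neighborhood. The gain has order $n^{-\alpha/s}$, which is optimal under normal errors. A binary covariate in the index can produce this effect. For $\alpha>\alpha_s$ and normal errors, the local minimax risk exceeds the bound by $\{C^*+o(1)\}n^{-(2s-2)/(2s+1)}$, with an explicit constant $C^*$. The estimator is asymptotically normal and first-order efficient for every $\alpha>0$.

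*AMS subject classifications.* Primary 62G05; secondary 62G20, 62C20.

*Key words and phrases.* Estimating equation, Pinsker constant, regression spline, second-order efficiency, two-stage estimation.

## 1 Introduction

The partial-linear single-index model lets one group of covariates act linearly and another act through an unknown function of one projection:
$$Y=Z^{\rm T}\theta+g(X^{\rm T}\beta)+e. \tag{1.1}$$
Here $(X,Z)\in R^p\times R^q$, $p\ge2$, $|\beta|=1$ and $\beta_1>0$. The error is independent of the covariates, with mean zero and variance $\sigma^2$.

Estimators were developed by Carroll, Fan, Gijbels and Wand (1997), Yu and Ruppert (2002) and Xia and Härdle (2006). The main result of Wang, Xue, Zhu and Chong (2010, Theorems 2 and 3) was asymptotic normality of an index estimator with a smaller variance than its predecessors. The claim of higher efficiency was withdrawn by Li, Yang, Wang, Xue and Zhu (2011). For normal errors the first-order question is settled. The bound is the matrix $\sigma^2\Omega^{-1}$ of Section 2, and profile least squares attains it [Liang, Liu, Li and Tsai (2010); see also Kuchibhotla and Patra (2020)]. Non-normal errors can carry additional information, as exploited for single-index models by Xu, Jia, Chen and Chen (2026).

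These results do not say whether the risk must approach the bound from above. Härdle and Tsybakov (1993) and Härdle, Xia and Linton (2009) obtained higher-order expansions for particular index estimators. Second-order optimality among all estimators was studied by Golubev and Härdle (2000) for partial linear models, by Dalalyan, Golubev and Tsybakov (2006) for a shift in white noise, and by Castillo (2007) for a period. In the last two problems the second-order term is the risk of estimating a derivative.

Smoothness can also reduce risk at second order, as Golubev and Levit (1996) showed for distribution functions. The use of a bound on the nuisance function to trade bias for variance in a linear coefficient appears in Heckman (1988) and Armstrong, Kolesár and Kwon (2020).

Both effects occur in (1.1). Estimating $g'$ costs $n^{-(2s-2)/(2s+1)}$. On the other hand, the efficiency bound discards the whole conditional mean of the score direction given the index, although a smooth link cannot imitate the rough part of that mean. Recovering this part gains $n^{-\alpha/s}$. The exponents agree at $\alpha=\alpha_s$. Our results hold for every integer $s\ge2$.

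1. We prove asymptotic normality with the efficient variance, together with a second-order risk bound. The conditional means of $X$ and $Z$ given the index may be discontinuous. No initial estimator is assumed, and no dimension reduction model is imposed on $Z$.

2. Below the threshold, the estimator beats the efficiency bound uniformly, by the largest possible order. This is a valid second-order form of the improvement sought by Wang et al. (2010).

3. Above the threshold, no estimator beats the bound uniformly, and we find the exact constant in the minimax excess.

Section 2 gives the procedure and the theorems, and Section 3 gives examples. The theorems are proved in Section 4, using four lemmas from the Appendix.

## 2 Methodology and Main Results

### 2.1 Estimating Procedures

We observe $n$ independent copies of $(X,Y,Z)$. As in Yu and Ruppert (2002), write $\beta=((1-|\gamma|^2)^{1/2},\gamma^{\rm T})^{\rm T}$ and $J=\partial\beta/\partial\gamma$. The parameter $\vartheta=(\theta,\gamma)$ lies in a compact convex set $\Theta\subset R^q\times\{|\gamma|<1\}$. Put
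$$T=X^{\rm T}\beta,\qquad V=(Z^{\rm T},X^{\rm T}J)^{\rm T},\qquad D_u(t)={\rm diag}\{I_q,\,u(t)I_{p-1}\}.$$
A subscript $\tau$ means evaluation at a trial value $\tau$ of $\vartheta$. For a tuning constant $M\ge1$, let
$$\omega=n^{1/(2s+1)},\qquad \rho_n=\omega^3/n=\omega^{2-2s},\qquad k=\lceil Mn^{1/(2s)}\rceil,\qquad n_0=\lceil\omega^{2.9}\rceil .$$

**Algorithm for Stage One** (the first $n_0$ observations):

1. For each $\tau$ in an $n_0^{-1}$-net of $\Theta$ of polynomial size, sort the observations by $T_\tau$ into $\lceil n_0^{2/9}\rceil$ blocks of nearly equal size. In each block, fit a straight line in $T_\tau$ to $Y-Z^{\rm T}\theta_\tau$. Let $\tilde\vartheta$ minimize the total residual sum of squares.

2. Let $[\tilde t_-,\tilde t_+]$ be the sample range of $T_{\tilde\vartheta}$. Let $\mathcal V$ be the space of splines of degree $s+3$, with simple knots and $k$ equal cells on this interval. Extend the end polynomials to $\mathcal T^+=[\tilde t_--1/k,\tilde t_++1/k]$.

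**Algorithm for Stage Two** (the remaining observations):

3. Let $\hat g_\tau\in\mathcal V$ be the least squares fit of $Y-Z^{\rm T}\theta_\tau$ on $T_\tau$.

4. Estimate $g'$ by $\mathcal F\hat g_\tau$, where $\mathcal F$ is a filter as described below.

5. Solve
$$S(\tau):=\frac1{n-n_0}\sum_{i>n_0}D_{\mathcal F\hat g_\tau}(T_{\tau i})V_{\tau i}\{Y_i-Z_i^{\rm T}\theta_\tau-\hat g_\tau(T_{\tau i})\}=0. \tag{2.1}$$
If there is exactly one root in $\Theta$ within $\omega^{-1.27}$ of $\tilde\vartheta$, call it $\hat\vartheta$. Otherwise set $\hat\vartheta=\tilde\vartheta$.

Write $\|\cdot\|$ for the norm of $L^2(\mathcal T^+)$, $\Pi$ for the orthogonal projection onto $\mathcal V$, and $H^j$ for the usual $L^2$ Sobolev spaces. A *filter* is a linear map $\mathcal F:\mathcal V\to\mathcal V$, fixed before Stage Two, such that
$$\|\mathcal F\|_{\rm op}\le C\omega,\qquad \|\mathcal F\|_{\rm HS}\le C\omega^{3/2},\qquad \|\mathcal F\Pi h-h'\|\le C\omega^{1-s}\|h\|_{H^s}. \tag{2.2}$$
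Here HS denotes the Hilbert–Schmidt norm. The default is $\mathcal F\phi=\Pi(\Pi_\omega\phi)'$, where $\Pi_\omega$ projects onto splines of the same degree with $\lceil\omega\rceil$ equal cells. It satisfies (2.2) by the spline inequalities (A.1).

**Remark 1.** Equation (2.1) is a spline version of the estimating equation of Wang et al. (2010), solved jointly for both parameters. They also use separate smoothing levels for $g$ and $g'$. What matters here is the choice of levels and the exact orthogonality of the residuals to $\mathcal V$.

### 2.2 Main results

Let $f$ be the density of $T$, and define
$$m(t)=E(V\mid T=t),\qquad \tilde V=V-m(T),\qquad G(t)=f(t)E(\tilde V\tilde V^{\rm T}\mid T=t),$$
$$W=D_{g'}(T)V,\qquad \mu=D_{g'}m,\qquad \tilde W=W-\mu(T),\qquad \Omega=E(\tilde W\tilde W^{\rm T}).$$
A superscript $\circ$ sets the first $q$ coordinates of a vector, or the first $q$ columns of $G$, to zero. Thus $V^\circ=\partial T/\partial\vartheta$. We write $\|h\|_f^2=\int|h|^2f$.

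Fix a Schwartz kernel $K$ whose Fourier transform has compact support and equals one near zero. Put $K_x(t)=xK(xt)$ and
$$\|h\|_{(\alpha)}=\|h\|_2+\sup_{x\ge1}x^\alpha\|h-K_x*h\|_2 .$$
This is a norm for the Besov space $B^\alpha_{2,\infty}$. Let $\mathcal B^\alpha$ be the space with norm $\|h\|_{(\alpha)}+\|h\|_\infty$. A jump has smoothness $\alpha=1/2$, and a kink has $\alpha=3/2$.

Fix $\vartheta_0$ in the interior of $\Theta$, $g_0\in H^s(R)$ and $L>0$. A subscript $0$ on $f,m,\mu,\Omega$ refers to this center. Define
$$\mathcal N(\epsilon)=\{(\vartheta,g):|\vartheta-\vartheta_0|\le\epsilon,\ \|g-g_0\|_2\le\epsilon,\ \|g^{(s)}-g_0^{(s)}\|_2^2\le L\}.$$
Let $\Gamma_k(\vartheta,g)$ be the infimum of $\|\mu-\phi\|_f^2$ over splines $\phi$ as in Step 2, with $\tilde t_\pm$ within $1/k$ of the ends of the support of $T$.

We use the following conditions. C1 and C2 are required uniformly for $\gamma,\gamma'$ near $\gamma_0$.

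**C1.** $(X,Z)$ is bounded. The density $f$ vanishes outside an interval $\mathcal T$ and lies between two positive constants on it.

**C2.** (i) The restrictions of $f,1/f,m,G$ to $\mathcal T$ have extensions, supported in a fixed interval $[-R_0,R_0]$, that are bounded in $\mathcal B^\alpha$. If $\alpha>1/2$, the continuous version of $G^\circ$ vanishes at both ends of $\mathcal T$.

(ii) The extensions satisfy $\|K_x*(m_\gamma-m_{\gamma'})\|_{(\alpha)}\le Cx|\gamma-\gamma'|$ for $x\ge1$.

**C3.** $\sigma^2>0$, and $e$ has moments of all orders.

**C4.** $\Omega_0$ is positive definite. For every $\eta>0$, the quantity $E\,{\rm Var}\{Z^{\rm T}(\theta_0-\theta_\tau)+g_0(X^{\rm T}\beta_0)\mid T_\tau\}$ is bounded away from zero on $\{\tau\in\Theta:|\tau-\vartheta_0|\ge\eta\}$.

**C5.** For some $\epsilon,c>0$ and all large $k$, $\Gamma_k\ge ck^{-2\alpha}$ on $\mathcal N(\epsilon)$.

**Remark 2.** C1 keeps the positive index density of Wang et al. (2010). C2(i) allows $f$ and $m$ to be much rougher than they do, but adds a condition on $G$. Its endpoint requirement is natural, since an extreme value of the index typically determines $X$. C2(ii) says that a derivative in $\gamma$ costs no more than a derivative in $t$. Boundedness of $Z$ and C3 are stronger than their moment conditions. C5 says that $\mu$ is no smoother than C2 requires, and it is used only in Theorem 2.

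For a fixed positive definite matrix $B$, put $|x|_B^2=x^{\rm T}Bx$. The excess risk of an estimator $\bar\vartheta$ and its minimax value are
$$\mathcal E_n(\bar\vartheta)=nE|\bar\vartheta-\vartheta|_B^2-\sigma^2{\rm tr}(B\Omega^{-1}),\qquad \mathcal R_n(\epsilon)=\inf_{\bar\vartheta}\sup_{\mathcal N(\epsilon)}\mathcal E_n(\bar\vartheta).$$
Here $\Omega$ is evaluated at the true $(\vartheta,g)$. The infimum includes estimators that know the center and the laws of $(X,Z)$ and $e$.

**Theorem 1.** *Assume C1–C4 for some $\alpha>0$. There are $\epsilon,M_0,c,C>0$ such that, for $M_0\le M\le\log n$, the following hold on $\mathcal N(\epsilon)$.*

(i) $\sqrt n(\hat\vartheta-\vartheta)\stackrel{D}{\longrightarrow}N(0,\sigma^2\Omega^{-1})$.

(ii) *For all large $n$, uniformly on $\mathcal N(\epsilon)$,*
$$\mathcal E_n(\hat\vartheta)\le C\rho_n-c\,\Gamma_k(\vartheta,g)+Cn^{-\alpha/s-c}.$$

The negative term dominates when the design is rough enough.

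**Theorem 2.** *Assume C1–C5 with $\alpha<\alpha_s=2s(s-1)/(2s+1)$, and fix $M\ge M_0$. For all small $\epsilon$ and large $n$,*
$$\sup_{\mathcal N(\epsilon)}\mathcal E_n(\hat\vartheta)\le-cn^{-\alpha/s}.$$
*If $e$ is normal, then $-Cn^{-\alpha/s}\le\mathcal R_n(\epsilon)\le-cn^{-\alpha/s}$.*

**Remark 3.** The neighborhood does not shrink with $n$, and the estimator does not use its center. With the default filter and $M=\log n$, it uses only $s$ and $\Theta$. Theorem 1 then gives the same gain up to a factor $(\log n)^{-2\alpha}$.

For smoother designs the sign is reversed. Put $w(t)=f(t)E(|\Omega^{-1}\tilde V^\circ|_B^2\mid T=t)$, with $w=0$ outside $\mathcal T$, and let $w_0$ be its value at the center. Define
$$\mathcal I=\int_{\{f_0>0\}} \frac{w_0^{(2s+1)/(2s-2)}}{f_0},\qquad
C^*=\frac{\sigma^2}{3}\{(2s+1)L\}^{\frac3{2s+1}}\left\{\frac{(s-1)\sigma^2\mathcal I}{\pi(s+2)}\right\}^{\frac{2s-2}{2s+1}} .$$
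By C4, $C^*>0$.

**Theorem 3.** *Assume C1–C4 with $\alpha>\alpha_s$. Then*
$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\rho_n^{-1}\mathcal R_n(\epsilon)\le C^*.$$
*If $e$ is normal, then $\liminf_n\rho_n^{-1}\mathcal R_n(\epsilon)\ge C^*$ for every small $\epsilon>0$.*

**Remark 4.** The constant $C^*$ is a weighted Pinsker (1980) constant for estimating $g'$, in agreement with the principle of Dalalyan et al. (2006). The filters that approach it are tuned using $L,\sigma,f_0$ and $w_0$. The default filter attains the order $\rho_n$. We do not determine the constant in Theorem 2, or the sign of $\mathcal R_n$ at $\alpha=\alpha_s$.

## 3 Examples

In these examples $g_0'>0$ on the range of the index.

*A binary covariate.* Let $X_1$ be uniform on $[0,1]$, let $X_2$ be Bernoulli$(1/2)$, and let $Z$ be bounded with nonsingular covariance, all independent. Suppose $0<\beta_2<\beta_1$ on $\Theta$. Then $E(X_2\mid T)$ takes the values $0,1/2,1$, with jumps at $\beta_2$ and $\beta_1$. Rescaling the cells around a jump shows that every spline in Step 2 leaves a squared error of at least $c/k$. Thus C1–C5 hold with $\alpha=1/2$. Since $\alpha_s\ge4/5$, the optimal gain has order $n^{-1/(2s)}$. For $s=2$ this is $n^{-1/4}$.

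*A smooth design.* Let $X$ be uniform on the unit sphere of $R^3$, with $Z$ as above. Then $f=1/2$, $m$ is constant, and $G^\circ$ is proportional to $1-t^2$. Theorem 3 applies for every $s$.

*A family crossing the threshold.* With probability $1/2$, let $X$ be uniform on the segment from $-\beta_0$ to $\beta_0$. Otherwise let it have a smooth density supported in $\{|x|\le1/4\}$. Let $Z$ equal $(X^{\rm T}\beta_0-1/2)_+^{\alpha-1/2}$ plus independent, bounded, nondegenerate noise, where $1/2<\alpha<s$. For every $\beta$ near $\beta_0$, $E(Z\mid T)$ has the same power singularity. Hence C1–C5 hold with this $\alpha$, and the sign of $\mathcal R_n$ changes as $\alpha$ passes $\alpha_s$.

## 4 Proofs of Theorems

The letters $c,C$ denote positive constants that may change from line to line. An event is *negligible* if its probability is $O(n^{-D})$ for every $D$, uniformly on $\mathcal N(\epsilon)$. We write $A_n\prec a_n$, or $A_n=O_\prec(a_n)$, if $\{|A_n|>n^\eta a_n\}$ is negligible for every $\eta>0$. Such bounds can be combined over polynomially many indices. Negligible events do not affect our risk bounds, because the loss is bounded.

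We use two moment inequalities. For independent centered vectors in a Hilbert space and $j\ge2$, Rosenthal's inequality [see Pinelis (1994)] states that
$$E\Big\|\sum\xi_i\Big\|^j\le C_j\Big\{\Big(\sum E\|\xi_i\|^2\Big)^{j/2}+\sum E\|\xi_i\|^j\Big\}.$$
For a vector $e$ of independent centered variables with uniformly bounded moments of each order, the inequalities of Whittle (1960) give
$$a^{\rm T}e\prec|a|,\qquad e^{\rm T}\mathsf Me-E(e^{\rm T}\mathsf Me)\prec\|\mathsf M\|_{\rm HS}.$$

Let $\bar\alpha=(s-1)(2s+1)/(2s+2)$, so that $\alpha_s<\bar\alpha<s-1$. If $\alpha\ge\bar\alpha$, replace it by a number in $(\alpha_s,\bar\alpha)$. Condition C2 is preserved and $n^{-\alpha/s}=o(\rho_n)$, so nothing is lost. We therefore assume $\alpha<\bar\alpha$. Comparing exponents gives, for large $n$,
$$k^{1-s}\omega^{-\alpha}\le n^{-\alpha/s-c},\qquad k^2+k\omega^{3/2}\le n^{-c}\omega^3,\qquad n^c\sqrt{k/n}\le\omega^{1-s}\le\omega^{-\alpha}. \tag{4.1}$$

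**Proof of Theorem 1.** By Lemma A.1, outside a negligible event, $\tilde\vartheta$ and $\tilde t_\pm$ have errors at most $\omega^{-1.28}=o(1/k)$. Condition on such an outcome of Stage One. Since $n_0/n=o(\rho_n)$, we may relabel the Stage Two observations as $1,\ldots,n$.

Random variables are identified with their sample vectors. We write $\langle a,b\rangle=n^{-1}\sum a_ib_i^{\rm T}$, and $\|\cdot\|_n$ for the corresponding norm. Until step (IV), we also condition on covariates for which the bounds of Lemmas A.2 and A.3 hold.

(I) **Decomposition.** Let $\Phi_\tau\phi=\phi(T_\tau)$ for $\phi\in\mathcal V$. Let $\Phi_\tau^+$ be the least squares inverse and $P_\tau=\Phi_\tau\Phi_\tau^+$. We omit the subscript at $\tau=\vartheta$. Let $g_k,\mu_k$ be the $L^2(f)$ projections of $g,\mu$ onto $\mathcal V$, and put $r=g-g_k$. Define
$$\nu_\tau=Z^{\rm T}(\theta-\theta_\tau)+g(T)-g_k(T_\tau),\qquad u_\tau=\mathcal F(g_k+\Phi_\tau^+\nu_\tau),$$
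$$U_\tau=(I-P_\tau)D_{u_\tau}(T_\tau)V_\tau,\qquad N_\tau e=(\mathcal F\Phi_\tau^+e)(T_\tau)V_\tau^\circ .$$
Then $S=S_0+S_1+S_2$, where
$$S_0=\langle U_\tau,\nu_\tau\rangle,\qquad S_1=\langle U_\tau+N_\tau^{\rm T}(I-P_\tau)\nu_\tau,\,e\rangle,\qquad S_2=\langle N_\tau e,(I-P_\tau)e\rangle .$$
The $a$th coordinate of $S_2$ is $n^{-1}e^{\rm T}\mathsf M_ae$, with $\mathsf M_a=N_{\tau a}^{\rm T}(I-P_\tau)$. Since $\Phi_\tau^+=\Phi_\tau^+P_\tau$,
$$\mathsf M_a=P_\tau\mathsf M_a(I-P_\tau). \tag{4.2}$$
Thus $\mathsf M_a\mathsf M_b=0$. Also ${\rm tr}\,\mathsf M_a=0$ identically in $\tau$, so the derivatives of $\mathsf M_a$ have trace zero.

Let $|\tau-\vartheta|\le2\omega^{-1.27}$ and $0\le j\le3$, and let $\partial$ denote differentiation in $\tau$. Lemma A.2, (2.2) and the product rule give
$$\|\partial^j\nu_\tau\|_n\le Ck^{j-1},\qquad \|\partial^jU_\tau\|_n\le Ck^j,$$
$$\|\partial^jN_\tau\|_{\rm op}\le C\omega k^j,\qquad \|\partial^j\mathsf M_a\|_{\rm HS}\le C\omega^{3/2}k^j.$$
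Consequently, by Whittle's inequalities,
$$|\partial^jS_0|\le Ck^{j-1},\qquad \partial^jS_1\prec k^jn^{-1/2},\qquad \partial^jS_2\prec k^j\omega^{3/2}/n. \tag{4.3}$$
For $j\le2$ the stochastic bounds are uniform in $\tau$, by a polynomially fine net and the Cauchy–Schwarz bound on the next derivative.

(II) **Expansion of the root.** Put $A=-\partial S_0(\vartheta)$. Lemma A.3 gives $A=\Omega+o(1)$. By (4.3), outside a negligible event, $\partial S=-A+o(1)$ throughout the ball. Also $S(\vartheta)\prec n^{-1/2}$. The contraction principle gives a unique root in the ball, at distance $O_\prec(n^{-1/2})$ from $\vartheta$. This root is $\hat\vartheta$.

With all functions evaluated at $\vartheta$, put
$$b=\sqrt nA^{-1}S_0,\qquad \xi=\sqrt nA^{-1}S_1,\qquad x=b+\xi,\qquad y_1=\sqrt nA^{-1}S_2,$$
$$y_2=A^{-1}\Big\{(\partial S_1)x+\frac{\partial^2S_0[x,x]}{2\sqrt n}\Big\}.$$
Taylor's formula and (4.3) first give $\sqrt n(\hat\vartheta-\vartheta)-x\prec\rho_n^{1/2}$. Substituting this back gives
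$$\sqrt n(\hat\vartheta-\vartheta)=x+y_1+y_2+O_\prec(k\omega^{3/2}/n). \tag{4.4}$$
By (4.1), the remainder has $L^2$ norm $o(\rho_n)$. By Lemma A.3, $b\to0$ and $\xi=\Omega^{-1}n^{-1/2}\sum\tilde W_ie_i+o_P(1)$. This proves (i).

(III) **Conditional risk.** Write $\xi=n^{-1/2}\sum a_ie_i$. Lemma A.2 gives $\|a\|_n\le C$, $\max|a_i|\le C\sqrt k$ and $P_{ii}\le Ck/n$. By (4.2), $|\mathsf M_{a,ii}|$ is at most $P_{ii}^{1/2}$ times the length of the $i$th column of $\mathsf M_a$. Hence $\sum_i\mathsf M_{a,ii}^2\le Ck\omega^3/n$.

We have $Ey_1=0$, and only diagonal entries contribute to $E(\xi y_1^{\rm T})$. It follows that
$$|E(x^{\rm T}By_1)|\le C\sqrt k\,\omega^{3/2}/n=o(\rho_n).$$
The fourth-cumulant term in the variance of $y_1$ involves the same diagonal entries. Since $\mathsf M_a\mathsf M_b=0$,
$$E|y_1|_B^2=\sigma^2E\|A^{-1}(I-P)Ne\|_{n,B}^2+o(\rho_n),$$
where $\|a\|_{n,B}^2=n^{-1}\sum|a_i|_B^2$.

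Next, $E|y_2|^2\le Ck^2/n$, so $E|y_2|^2$ and $E(y_1^{\rm T}By_2)$ are $o(\rho_n)$. The variable $x^{\rm T}By_2$ is $kn^{-1/2}$ times a cubic form, with bounded coefficients, in $b$, $\xi$ and $\sqrt n\,k^{-1}\partial S_1$. Terms containing $b$ have expectation $O(|b|)$. The others are third moments of centered linear forms, and are $O(n^{-1/2}\max|a_i|)$. Therefore
$$|E(x^{\rm T}By_2)|\le C(|b|^2+k^2/n).$$

The two parts of the coefficient vector of $S_1$ are orthogonal, and the second has norm $O(\omega k^{-s})$. Thus
$$E(\xi\xi^{\rm T})=\sigma^2A^{-1}\langle U,U\rangle A^{-{\rm T}}+o(\rho_n).$$
Put $\hat W=(I-P)W$, $\Omega_n=\langle\hat W,\hat W\rangle$ and $A_1=\langle U,\hat W\rangle$. By Lemma A.3(c) and (4.1), replacing $A$ by $A_1$ costs $O(n^{-\alpha/s-c})$. Moreover, $A_1^{-1}U-\Omega_n^{-1}\hat W$ is $A_1^{-1}$ times the residual from regressing $U-\hat W$ on $\hat W$. Hence
$$A_1^{-1}\langle U,U\rangle A_1^{-{\rm T}}\le\Omega_n^{-1}+A_1^{-1}\langle U-\hat W,U-\hat W\rangle A_1^{-{\rm T}}.$$

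Let $\varphi=\mathcal F\hat g_\vartheta-g'$. Then $U-\hat W+(I-P)Ne=(I-P)\varphi(T)V^\circ$. Collecting terms, the conditional value of $nE|\hat\vartheta-\vartheta|_B^2$ is at most
$$\sigma^2{\rm tr}(B\Omega_n^{-1})+\sigma^2\Lambda_n+C|b|^2+o(\rho_n)+O(n^{-\alpha/s-c}),$$
where
$$\Lambda_n=E\|\Omega^{-1}(I-P)\varphi(T)V^\circ\|_{n,B}^2\le C\rho_n .$$
The last bound follows from Lemma A.3(a) and (2.2).

(IV) **Averaging over the covariates.** Put
$$\Gamma=\|\mu-\mu_k\|_f^2\ge\Gamma_k,\qquad \Omega^{(k)}=\Omega+\int(\mu-\mu_k)(\mu-\mu_k)^{\rm T}f.$$
By Lemma A.3(a), $\Omega_n$ differs by $O_\prec(k/n)$ from the sample second moment of $W-\mu_k(T)$. That sample moment has mean $\Omega^{(k)}$ and fluctuation $O_\prec(\sqrt{k/n})$. Expanding the inverse shows that the average of $\Omega_n^{-1}$ is $(\Omega^{(k)})^{-1}+o(\rho_n)$.

Now ${\rm tr}\,B\{(\Omega^{(k)})^{-1}-\Omega^{-1}\}\le-c\Gamma$, while Lemma A.3(b) gives $|b|^2\le CM^{-2s}(\Gamma+\rho_n)$. For $M_0$ large enough we obtain
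$$\mathcal E_n(\hat\vartheta)\le\sigma^2E\Lambda_n-c\Gamma_k+CM^{-2s}\rho_n+o(\rho_n)+O(n^{-\alpha/s-c}), \tag{4.5}$$
where $E\Lambda_n$ omits the negligible events excluded above. This proves (ii). $\square$

**Proof of Theorem 2.** Here $\rho_n=o(n^{-\alpha/s})$. The upper bound follows from Theorem 1(ii) and C5. The lower bound is Lemma A.4 with $v=0$. $\square$

**Proof of Theorem 3.** Both parts localize Pinsker's argument, in the manner of Golubev and Nussbaum (1990). Put
$$c_1=\frac{s-1}{3\pi(s+2)},\qquad c_2=\frac{s-1}{\pi(s+2)(2s+1)},\qquad \varpi=\kappa w_0^{1/(2s-2)},$$
where $\kappa$ solves $c_2\sigma^2\kappa^{2s+1}\mathcal I=L$. Then $C^*=c_1\sigma^4\kappa^3\mathcal I$. Fix a small $\eta>0$.

(I) **Upper bound.** Approximate $(1-|x|^{s-1})_+$ from above by an even function $\hat H\in C_c^\infty$ that equals one near zero. Its kernel $H$ can be made to satisfy
$$0\le1-\hat H(x)\le|x|^{s-1},\qquad \|H'\|_2^2\le c_1-c_2+\eta.$$
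Choose a finite smooth partition of unity $\chi_0,\chi_1,\ldots$, with $w_0\le\eta$ on the support of $\chi_0$ and the other functions compactly supported in $\{w_0>0\}$. Let $\varpi_l$ be the maximum of $\varpi$ on the support of $\chi_l$. For a fine enough partition,
$$\sum_{l\ge1}\varpi_l^3\int\chi_lw_0/f_0\le\kappa^3\mathcal I+\eta.$$
Take $M=\log n$ and $\mathcal F=\Pi\mathcal F_0$, where $H_x(t)=xH(xt)$, functions are set to zero outside $\mathcal T^+$, and
$$\mathcal F_0\phi=\chi_0(\Pi_\omega\phi)'+\sum_{l\ge1}\chi_l(H_{\varpi_l\omega}*\phi)' .$$
The truncation is negligible on the support of $\chi_l$, $l\ge1$, because $H$ is a Schwartz function.

Plancherel's identity and (A.1) give (2.2). They also give $E\|\varphi'\|^2\le C\omega^2\rho_n$, and show that omitting $\Pi$ changes $\varphi$ by $o(\rho_n^{1/2})$ in root mean square.

Since $\alpha>1/2$, $m$ is uniformly approximable by smooth functions $m^*=K_x*m$, with $x$ fixed. By (A.1) and (A.2),
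$$\|(I-P)(\varphi m^*)(T)\|_n\le Ck^{-1}\|\varphi m^*\|_{H^1},$$
whose mean square is $o(\rho_n)$. We may therefore replace $V^\circ$ by $\tilde V^\circ$ in $\Lambda_n$. Drop $I-P$, replace $g'$ by $\Pi g'$ at cost $O(k^{1-s})$ in norm, and apply (A.3). This gives
$$\Lambda_n\le E\int(\mathcal F_0\hat g_\vartheta-g')^2w+o(\rho_n).$$
Replacing $w$ by $w_0$ costs $\rho_n$ times a quantity that tends to zero with $\epsilon$. By convexity, it suffices to bound the terms of the partition separately. The $\chi_0$ term is at most $C\eta\rho_n$.

Consider $l\ge1$, and put $x=\varpi_l\omega$. We have $\|E\hat g_\vartheta-g\|\le Ck^{-s}$, so the bias is $H_x*g'-g'$ up to $o(\rho_n^{1/2})$. The part due to $g_0$ is also $o(\rho_n^{1/2})$, since $\hat H=1$ near zero.

With $h=(g-g_0)^{(s)}$, the remaining part is $x^{1-s}\Psi_x*h$, where $\hat\Psi(y)=\{\hat H(y)-1\}/(iy)^{s-1}$. Here $|\hat\Psi|\le1$, and $\Psi\in L^1$ because $\hat\Psi\in H^1$. By Young's inequality, the commutator of convolution by $\Psi_x$ and multiplication by the uniformly continuous function $(\chi_lw_0)^{1/2}$ tends to zero in operator norm. The total squared bias, divided by $\rho_n$, is thus at most
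$$\sum_{l\ge1}\varpi_l^{2-2s}\int\chi_lw_0h^2+o(1)\le\kappa^{2-2s}L+o(1)=c_2\sigma^2\kappa^3\mathcal I+o(1).$$

The covariance of $\hat g_\vartheta$ is $\sigma^2/n$ times the inverse sample Gram matrix. By (A.3) and Cauchy–Schwarz, for $\psi$ supported in $\mathcal T$,
$${\rm Var}\int\psi\hat g_\vartheta\le\{1+o(1)\}\frac{\sigma^2}{n}\int\frac{\psi^2}{f}.$$
Apply this to $(H_x)'(t-\cdot)$, whose tails are negligible. As $n\to\infty$ and then $\epsilon\to0$, the total variance divided by $\rho_n$ is at most $(c_1-c_2+\eta)\sigma^2(\kappa^3\mathcal I+\eta)$. Insert these bounds in (4.5) and let $\eta\to0$.

(II) **Lower bound.** By Riemann approximation, choose finitely many disjoint closed intervals $I_l\subset\{w_0>0\}$, smooth windows $0\le\chi_l\le1$ supported inside them, and numbers $f_l>\max_{I_l}f_0$ and $\varpi_l>0$, such that
$$c_2\sigma^2\sum_l\frac{\varpi_l^{2s+1}|I_l|}{f_l}<L,\qquad \sum_l\frac{\varpi_l^3}{f_l}\int\chi_l^2w_0>\kappa^3\mathcal I-\eta. \tag{4.6}$$
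For the frequencies $x_{lj}=\pi j/|I_l|$ in $[\eta\varpi_l\omega,\varpi_l\omega)$, let
$$\phi_{lj}(t)=\chi_l(t)\sqrt{2/|I_l|}\cos\{x_{lj}(t-\min I_l)\},\qquad \lambda_{lj}=\frac{\sigma^2}{nf_l}\Big\{\Big(\frac{\varpi_l\omega}{x_{lj}}\Big)^{s-1}-1\Big\}.$$
Let $v=\sum a_{lj}\phi_{lj}$, with independent $a_{lj}\sim N(0,\lambda_{lj})$.

There are $O(\omega)$ coefficients, each of variance $O(1/n)$. Also $\|v^{(s)}\|_2\le(\sum x_{lj}^{2s}a_{lj}^2)^{1/2}+O_\prec(1/\omega)$. The sum is within $O_\prec(\omega^{-1/2})$ of its mean, whose upper limit is below $L$ by (4.6). Together with Bessel's inequality, these facts verify (A.6), so Lemma A.4 applies.

Use the notation of that lemma, and put $R_i=Y_i-Z_i^{\rm T}\theta-g_1(T_i)=v(\varsigma(T_i))+e_i$. Replacing $e_i$ by $R_i$ in $n^{-1/2}\sum e_i\tilde W_i$ makes a change of mean square $O(\omega/n)$. Since $\varepsilon_n=o(\rho_n)$, it remains to bound
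$$\mathcal J_n=E\Big|\sqrt n(\bar\vartheta-\vartheta)-Qn^{-1/2}\sum R_i\tilde W_i\Big|_B^2$$
from below.

Let $\phi_i$ and $\dot\phi_i$ be the vectors of values at $T_i$ of the functions $\phi_{lj}\circ\varsigma$ and their derivatives. Given the data and $\mathcal G$, the coefficients $a_{lj}$ are normal with covariance
$$\Sigma=\Big\{{\rm diag}(\lambda_{lj}^{-1})+\sigma^{-2}\sum\phi_i\phi_i^{\rm T}\Big\}^{-1}.$$
The only unknown part of $\tilde W_i$ is $(\dot\phi_i^{\rm T}a)\tilde V_i^\circ$. We bound $\mathcal J_n$ by the expected conditional variance. The cross terms vanish, because the $\tilde V_i$ are independent and centered given $\mathcal G$ and all $(T_i,R_i)$. Given $\mathcal G$ and the covariates, $ER_1^2\ge\sigma^2$. Hence
$$\mathcal J_n\ge\sigma^2E\{|Q\tilde V_1^\circ|_B^2\,\dot\phi_1^{\rm T}\Sigma\dot\phi_1\}.$$

For large $n$, the density of $\varsigma(T)$ is at most $f_l-c$ on $I_l$, and $|\phi_1|^2=O(\omega)$. Convexity of the matrix inverse therefore gives
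$$E(\Sigma\mid\mathcal G,X_1,Z_1)\ge{\rm diag}\Big[\frac{\sigma^2}{nf_l}\Big\{1-\Big(\frac{x_{lj}}{\varpi_l\omega}\Big)^{s-1}\Big\}\Big].$$
By a change of variables and the Riemann–Lebesgue lemma, uniformly in $l$ and $j$,
$$E\{|Q\tilde V_1^\circ|_B^2\dot\phi_{1,lj}^2\}=x_{lj}^2\Big\{|I_l|^{-1}\int\chi_l^2w_0+o(1)\Big\}.$$
Summing, and using $\pi^{-1}\int_\eta^1x^2(1-x^{s-1})dx\ge c_1-\eta^3$, we get
$$\liminf_n\rho_n^{-1}\mathcal J_n\ge\sigma^4(c_1-\eta^3)(\kappa^3\mathcal I-\eta).$$
Letting $\eta\to0$ completes the proof. $\square$

## APPENDIX

Lemma A.1 treats Stage One. Lemmas A.2 and A.3 control the quantities in Stage Two that depend only on the covariates. Lemma A.4 is the information inequality behind both lower bounds.

We first record some standard facts [Runst and Sickel (1996); Schumaker (2007)]. The space $\mathcal B^\alpha$ is an algebra. For $\alpha<s-1$ it contains $H^{s-1}$, and multiplication by an $H^{s-1}$ function is bounded in $\|\cdot\|_{(\alpha)}$. For $h$ in a bounded subset of $\mathcal B^\alpha$,
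$$\|K_x*h\|_{H^j}\le Cx^{j-\alpha}\quad(j>\alpha),\qquad \|(K_x*h)'\|_{\mathcal B^\alpha}\le Cx,$$
and $\|h-K_x*h\|_\infty\le Cx^{1/2-\alpha}$ if $\alpha>1/2$. For a spline $\phi\in\mathcal V$ or one of its continuous derivatives, and for $0\le j\le l\le s$,
$$\|\phi'\|\le Ck\|\phi\|,\qquad \|\phi\|_\infty\le C\sqrt k\|\phi\|,\qquad \|(h-\Pi h)^{(j)}\|\le Ck^{j-l}\|h\|_{H^l}. \tag{A.1}$$
When the endpoint errors are $o(1/k)$, the norms $\|\cdot\|$ and $\|\cdot\|_f$ are equivalent on $\mathcal V$. The last inequality then also holds for the $L^2(f)$ projection. Moreover, bounded subsets of $\mathcal B^\alpha$ lie within $Ck^{-\alpha}$ of $\mathcal V$.

By C2, $\|m_\gamma-m_0\|_2\to0$ as $\gamma\to\gamma_0$. The index densities are bounded, so $\tilde V$ converges in mean square. Interpolation gives $\|g'-g_0'\|_\infty\to0$ on $\mathcal N(\epsilon)$ as $\epsilon\to0$, and hence $\Omega\to\Omega_0$. If $\alpha>1/2$, equicontinuity and weak convergence also give $m\to m_0$ and $w\to w_0$ uniformly, and $f\to f_0$ uniformly on compact subsets of the interior of its support.

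**Lemma A.1.** *Under C1–C4, for small $\epsilon$, the errors of $\tilde\vartheta$ and $\tilde t_\pm$ are $O_\prec(n_0^{-4/9})$.*

**Proof.** Put $k_0=\lceil n_0^{2/9}\rceil$. For a net point $\tau$, let $P$ be the blockwise linear projection, $\nu=Z^{\rm T}(\theta-\theta_\tau)+g(T)$ and $d=|(I-P)\nu|$. By Whittle's inequalities, the residual sum of squares is
$$|e|^2+d^2-\sigma^2{\rm rank}(P)+O_\prec(d+\sqrt{k_0}).$$
The rank is at most $2k_0$. At the net point nearest $\vartheta$ it equals $2k_0$ almost surely. There the blocks have length $O_\prec(1/k_0)$ by C1, so $d^2\prec n_0k_0^{-4}$ because $g''\in L^2$. Therefore $d^2\prec n_0^{1/9}$ at the minimizer.

Let $\delta=|\tau-\vartheta|$, $\nu_1=E(\nu\mid T_\tau)$ and $\nu_2=\nu-\nu_1$. Since $g$ is Lipschitz, $|\nu_2|\le C\delta$. We also have $E\nu_2^2\ge c\delta^2$. For $\tau$ near $\vartheta_0$, this follows by expanding $g(T)$ about $T_\tau$, because $g'$ is Hölder continuous and $\Omega(\tau,g)$ is close to $\Omega_0$. For other $\tau$ it follows from C4 when $\epsilon$ is small.

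Now
$$d^2=|(I-P)\nu_1|^2+2\nu_2^{\rm T}(I-P)\nu_1+|\nu_2|^2-|P\nu_2|^2.$$
Condition on the $T_{\tau i}$. The first two terms sum to at least $-O_\prec(\delta^2)$, and the last is $O_\prec(k_0\delta^2)$. The third is $n_0E\nu_2^2+O_\prec(\sqrt{n_0}\delta^2)$. Thus $d^2\ge cn_0\delta^2$ over the net, outside a negligible event. This proves the claim for $\tilde\vartheta$, and C1 then gives it for $\tilde t_\pm$. $\square$

**Lemma A.2.** *In the setting of the proof of Theorem 1, the following hold outside a negligible event. For $|\tau-\vartheta|\le2\omega^{-1.27}$ and $h\in H^1$,*
$$\|h(T_\tau)\|_n\le C(\|h\|+k^{-1}\|h'\|). \tag{A.2}$$
*Uniformly over $\phi\in\mathcal V$,*
$$\|\phi(T)\|_n^2=\|\phi\|_f^2+o(\|\phi\|^2),\qquad \langle\phi(T)\tilde V,\phi(T)\tilde V\rangle=\int_{\mathcal T}\phi^2G+o(\|\phi\|^2). \tag{A.3}$$
*For $j\le3$, the operators $\partial^j\Phi_\tau$, $\partial^j\Phi_\tau^+$ and $\partial^jP_\tau$ have norm $O(k^j)$. Also $P_{ii}\le Ck/n$.*

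**Proof.** By the binomial tail bound, every interval of length $1/k$ contains at most $Cn/k$ of the $T_i$. The same holds for the $T_{\tau i}$, since $|T_\tau-T|=o(1/k)$. Summing $\sup_Ih^2\le C(k\int_Ih^2+k^{-1}\int_Ih'^2)$ over such intervals gives (A.2).

Lemma 1 of Oliveira (2010) concerns i.i.d. vectors of length at most $a$ whose second moment matrix has norm at most one. It states that the sample second moment matrix deviates by at least $t$ in operator norm with probability at most $(2n)^2\exp\{-nt^2/(16a^2+8a^2t)\}$. Apply it, after rescaling, to an orthonormal basis of $\mathcal V$ multiplied by the coordinates of $(1,\tilde V)$. Since $a^2\le Ck$, this gives (A.3).

The bounds on $\partial^j\Phi_\tau$ follow from (A.1) and (A.2). They imply $\|\Phi_\tau-\Phi\|_{\rm op}=o(1)$, so the Gram operator at $\tau$ has a bounded inverse. Differentiating this inverse gives the other derivative bounds. The bound on $P_{ii}$ follows from the second inequality in (A.1). $\square$

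**Lemma A.3.** *In the same setting, outside a negligible event and with constants independent of $M$:*

(a) $\|P\{W-\mu_k(T)\}\|_n\prec\sqrt{k/n}$, $\ \|U-\hat W\|_n\le C\omega^{1-s}$ *and* $\|U-\tilde W\|_n\prec\omega^{-\alpha}$;

(b) $|S_0(\vartheta)|^2\le Ck^{-2s}(\|\mu-\mu_k\|_f^2+\rho_n)$;

(c) $A-\langle U,\hat W\rangle\prec k^{1-s}\omega^{-\alpha}$.

**Proof.** By (A.1) and (A.2), for $j=0,1$,
$$\|r^{(j)}\|+\|r^{(j)}(T)\|_n\le Ck^{j-s},\qquad \|r^{(j)}\|_\infty\le Ck^{j+1/2-s}.$$
Both $W-\mu_k(T)$ and $r(T)$ are orthogonal to $\mathcal V$ in the population. Rosenthal's inequality in $\mathcal V$ gives
$$\|\Phi^+W-\mu_k\|\prec\sqrt{k/n},\qquad \|Pr(T)\|_n\prec k^{-s}\sqrt{k/n}. \tag{A.4}$$
By (2.2), $\|u_\vartheta-g'\|\le C\omega^{1-s}$. The same bound holds in the sample norm by (A.1) and (A.2). Finally, Rosenthal's inequality gives $\|(\mu-\mu_k)(T)\|_n\prec k^{-\alpha}+\sqrt{k/n}$. This proves (a).

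By (a), $S_0(\vartheta)=\langle W-\mu_k(T),r(T)\rangle+O(k^{-s}\omega^{1-s})$. The sample average equals $\int(\mu-\mu_k)rf+O_\prec(k^{-s}\sqrt{k/n})$. This proves (b).

For (c), note that $\partial\nu_\tau=-W+r'(T)V^\circ$ at $\tau=\vartheta$. Hence
$$A=\langle U,\hat W\rangle-\langle U,r'(T)V^\circ\rangle-\langle\partial U,r(T)\rangle. \tag{A.5}$$
Below, a bar denotes convolution with $K_\omega$.

By (a) and Rosenthal's inequality,
$$\langle U,r'(T)V^\circ\rangle=\int_{\mathcal T}r'h+O_\prec(k^{1-s}\omega^{-\alpha}),\qquad h=D_{g'}G^\circ.$$
Integration by parts gives
$$\int_{\mathcal T}r'h=\int_{\mathcal T}r'(h-\bar h)+[r\bar h]_{\partial\mathcal T}-\int_{\mathcal T}r\,(\bar h'/f)f.$$
The first term is $O(k^{1-s}\omega^{-\alpha})$. At the endpoints, $|\bar h|\le C\omega^{1/2-\alpha}$. This holds by boundedness if $\alpha\le1/2$, and by C2(i) otherwise. The function $\bar h'/f$ has $\mathcal B^\alpha$ norm $O(\omega)$, so it lies within $C\omega k^{-\alpha}$ of $\mathcal V$. Since $r$ is orthogonal to $\mathcal V$ in $L^2(f)$, all three terms are $O(k^{1-s}\omega^{-\alpha})$.

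For the last term of (A.5), put $W^*_\tau=D_{u_\tau}(T_\tau)V_\tau$. Modulo the range of $P$,
$$\partial_bU_a=u_\vartheta'(T)V_a^\circ V_b^\circ+u_\vartheta(T)\partial_bV_a^\circ+(\partial_bu_\tau)(T)V_a^\circ-(\Phi^+W^*_a)'(T)V_b^\circ .$$
Here $\partial_bu_\tau=\mathcal F\{(\partial_b\Phi^+)r(T)+\Phi^+\partial_b\nu_\tau\}$. By (A.4), (4.1) and Lemma A.2, the spline in braces is $-\Pi\bar\mu_b+O_\prec(\omega^{-\alpha})$. Likewise, $\Phi^+W^*=\Pi\bar\mu+O_\prec(\omega^{-\alpha})$ and $u_\vartheta=\bar g'+O(\omega^{1-s})$.

Now use (A.1), (A.2), (2.2) and $\|\bar\mu\|_{H^s}\le C\omega^{s-\alpha}$. The displayed vector is within $O_\prec(k\omega^{-\alpha})$, in sample norm, of
$$\Xi=\bar g''(T)V_a^\circ V_b^\circ+\bar g'(T)\partial_bV_a^\circ-\bar\mu_b'(T)V_a^\circ-\bar\mu_a'(T)V_b^\circ .$$
The variable $\partial_bV_a^\circ$ is linear in $X$, hence in $(T,J^{\rm T}X)$. By C2, $|\Xi|\le C\omega$, and $E(\Xi\mid T=t)$ has an extension with $\mathcal B^\alpha$ norm $O(\omega)$. Thus $|E\{\Xi r(T)\}|\le C\omega k^{-s-\alpha}$.

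The sampling error of $\langle\Xi,r(T)\rangle$ is $O_\prec(k^{1-s}\sqrt{k/n})$. By (A.4), the contributions of $Pr(T)$ have the same bound. This proves (c). $\square$

**Lemma A.4.** *Assume C1–C4, normal errors and $\alpha<\bar\alpha$. Let $v=0$. Alternatively, let $\alpha>1/2$ and let $v$ be a smooth centered Gaussian process supported in $[-R_0,R_0]$, such that for $j\le s$ and some $L'<L$,*
$$E\|v\|_{H^j}^2\le C\omega^{2j-2s},\qquad {\rm Var}\int v'h\le\frac{C\omega^2}{n}\|h\|_2^2,\qquad \{\|v^{(s)}\|_2^2>L'\}\text{ is negligible}. \tag{A.6}$$
*Then there is a random element $\mathcal G=(\vartheta,g_1,\varsigma,Q)$, independent of $v$, with the following properties.*

(a) *$\vartheta\to\vartheta_0$, and $\varsigma$ tends to the identity in $C^1$, both uniformly. The matrix $Q$ is bounded and tends to $\Omega_0^{-1}$ in probability.*

(b) *Under the prior $g=g_1+v\circ\varsigma$, every $\Theta$-valued estimator satisfies*
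$$\sup_{\mathcal N(\epsilon)}\mathcal E_n(\bar\vartheta)\ge E|\sqrt n(\bar\vartheta-\vartheta)-\mathcal S|_B^2-C\varepsilon_n,$$
*where $\varepsilon_n=n^{-\alpha/s}+o(\rho_n)$ and $\mathcal S$ is a random vector with $E|\mathcal S-Qn^{-1/2}\sum e_i\tilde W_i|^2\le C\varepsilon_n$.*

Restricting estimators to $\Theta$ loses nothing, since projection in $|\cdot|_B$ cannot increase the loss.

**Proof.** We use the integration by parts behind the van Trees inequality of Gill and Levit (1995), and keep the remainder term.

*The prior.* In this proof, $k=n^{1/(2s)}$, $\omega_1=\omega/\log n$ and $\delta_n=c_0k^{\alpha-s}$, with $c_0$ small. Let $\Delta=\vartheta-\vartheta_0$, where $\Delta/\delta_n$ has a fixed $C^1$ density with compact support and finite Fisher information. Write $\pi_n$ for the density of $\vartheta$.

Regard $m$ and its products as $4R_0$-periodic. Let $t_1,t_2,\ldots$ be the trigonometric basis, ordered by frequency. With independent standard normal $z_j$, set
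$$\zeta=\sum_{j\le\omega_1}b_jz_jt_j,\qquad b_j=n^{-1/2}(\omega_1/j)^s,\qquad \psi=K_k*\mu_0,\qquad m^*=K_{\log n}*m_0^\circ .$$
Let $\chi\in C_c^\infty$ equal one on $[-R_0,R_0]$, and define
$$g_1=g_0+\chi(\zeta-\Delta^{\rm T}\psi),\qquad \varsigma(t)=t-\Delta^{\rm T}m^*(t).$$
We have $\|\Delta^{\rm T}\psi\|_{H^s}\le Cc_0$ and $\|\Delta^{\rm T}\psi\|_2\to0$. Outside a negligible event, $\|\zeta\|_{H^s}^2\le C\omega_1^{2s+1}/n\to0$. Every fixed derivative of $\varsigma(t)-t$ tends to zero. For small $c_0$, the event $(\vartheta,g)\notin\mathcal N(\epsilon)$ is therefore negligible.

*Nearly least favorable directions.* Put $h=D_{g_1'}m-\psi$, with Fourier coefficients $h_j$, and define
$$|||h|||^2=\sum_j|h_j|^2\min\{1,(j/\omega_1)^{2s}\}.$$
This norm is bounded by a constant times each of $\|h\|_2$, $\omega_1^{-\alpha}\|h\|_{(\alpha)}$ and $\omega_1^{1-s}\|h\|_{H^{s-1}}$. We claim that
$$E|||h|||^2\le C\varepsilon_n. \tag{A.7}$$
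To prove this, write
$$h=(\mu_0-\psi)+D_{g_0'}(m-m_0)-(\Delta^{\rm T}\psi')m^\circ+\zeta'm^\circ .$$
The first term has $L^2$ norm $O(k^{-\alpha})$. In the second, replacing $m-m_0$ by $K_k*(m-m_0)$ costs $O(k^{-\alpha})$ in $L^2$. After this replacement, the second and third terms have $\|\cdot\|_{(\alpha)}$ norm $O(k\delta_n)$, by C2(ii) and the algebra property. Their contribution is $O(k\delta_n\omega_1^{-\alpha})$, which is $o(k^{-\alpha})$ by (4.1).

In the fourth term, split $m^\circ$ into $K_{\omega_1}*m^\circ$ and a remainder. The product inequality $\|ab\|_{H^{s-1}}\le C(\|a\|_{H^{s-1}}\|b\|_\infty+\|a\|_\infty\|b\|_{H^{s-1}})$ gives
$$|||\zeta'm^\circ|||\le C\omega_1^{1-s}\|\zeta\|_{H^s}+C\omega_1^{-\alpha}\|\zeta'\|_\infty .$$
The first part has mean square $O(\omega_1^3/n)=o(\rho_n)$. Also $E\|\zeta'\|_\infty^2\le C(\sum jb_j)^2\le C/\omega$, and $\omega^{-1}\omega_1^{-2\alpha}=o(k^{-2\alpha})$ because $\alpha<s$. This proves (A.7).

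Let $F_{aj}=h_{aj}/b_j$ for $j\le\omega_1$, and consider the vector fields
$$\mathcal D_a=\frac\partial{\partial\vartheta_a}-\sum_{j\le\omega_1}F_{aj}\frac\partial{\partial z_j}.$$
Applied to the regression function with $v$ fixed, they give $\tilde W+\varrho(T)$, where
$$\varrho=\sum_{j>\omega_1}h_jt_j+(v'\circ\varsigma)(\varsigma'm^\circ-m^*).$$
When $v\ne0$, the last factor tends to zero uniformly. Hence (A.6) and (A.7) give
$$E\|\varrho\|_f^2+n^{-1}E|F|^2\le C\varepsilon_n. \tag{A.8}$$

*The matrix $Q$.* Let $\Omega^*$ be the second moment matrix of $D_{g_1'}(T)\{V-K_k*m(T)\}$, given $(\vartheta,z)$. Let $Q$ be the image of $\Omega^*$ under a fixed bounded Lipschitz map of symmetric matrices that equals inversion near $\Omega_0$.

Differentiating the defining vector along $\mathcal D_a$ produces $g_1''$, $\partial V$, $\psi'$, the derivative of $\sum_{j\le\omega_1}h_jt_j$, and first derivatives of $K_k*m$ in $t$ and $\gamma$. By C1 and C2, each has $L^2$ norm at most $Ck(1+\|g_1\|_{H^2})$. Therefore $E|\mathcal D_aQ|^2\le Ck^2$.

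Outside a negligible event, $\Omega^*-\Omega(\vartheta,g_1)=O(k^{-2\alpha})$. The difference $\Omega(\vartheta,g)-\Omega(\vartheta,g_1)$ has a part linear in $v$ and a part quadratic in $v$. By (A.6), their mean squares are $O(\omega^2/n)$ and $O(\rho_n^2)$. Omitting negligible events, we get
$$E|Q-\Omega^{-1}|^2\le C\varepsilon_n. \tag{A.9}$$

*Integration by parts.* Let $p_n$ be the joint density of $(\vartheta,z)$ and the responses, given $v$ and the covariates. Define
$$\mathcal S=\frac{\sigma^2}{\sqrt n}\,\frac{{\rm div}(p_nQ\mathcal D)}{p_n}=\frac Q{\sqrt n}\sum_ie_i\{\tilde W_i+\varrho(T_i)\}+\frac{\sigma^2}{\sqrt n}\,d,$$
where the divergence is taken in $(\vartheta,z)$ and
$$d_b=\sum_a\{Q_{ba}(\partial_a\log\pi_n+z^{\rm T}F_a-{\rm div}_zF_a)+\mathcal D_aQ_{ba}\}.$$
Each $F_a$ is affine in $z$, so $E(z^{\rm T}F_a-{\rm div}_zF_a)^2\le2E|F_a|^2$. By (A.8) and (4.1),
$$n^{-1}E|d|^2\le Cn^{-1}(\delta_n^{-2}+E|F|^2+k^2)\le C\varepsilon_n.$$
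This proves the stated approximation of $\mathcal S$.

Integration by parts gives $E\{\sqrt n(\bar\vartheta-\vartheta)\mathcal S^{\rm T}\}=\sigma^2EQ$. The parts of $\mathcal S$ involving $\tilde W$, $\varrho$ and $d$ are mutually orthogonal. Hence
$$nE|\bar\vartheta-\vartheta|_B^2=E|\sqrt n(\bar\vartheta-\vartheta)-\mathcal S|_B^2+\sigma^2E\,{\rm tr}\,B(2Q-Q\Omega Q)+O(\varepsilon_n).$$
Finally, $2Q-Q\Omega Q=\Omega^{-1}-(Q-\Omega^{-1})\Omega(Q-\Omega^{-1})$. Apply (A.9), discard the negligible prior mass outside $\mathcal N(\epsilon)$, and bound the supremum below by the prior average. $\square$
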